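# Exact Accuracy and Optimal Tuning of Multilayer-Dynamic Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

MuDySC, and its single-layer predecessor PisCES, denoise the leading eigenspaces of a collection of networks by a nonlinear iteration with two tuning parameters. We ask whether this iteration can extract all the information that the eigenspaces contain. In a multilayer-dynamic stochastic block model with constant signal-to-noise ratio, we show that for all values of the tuning parameters it acts asymptotically as a linear filter, described by two scalar equations. Let $s$ be the correlation between the eigenvectors of different layers. If $s=0$ or $s\ge\sin^2(\pi/8)$, an explicit tuning attains the largest accuracy possible for any rotation-equivariant use of the eigenspaces. The constant is sharp: for each $s\in(0,\sin^2(\pi/8))$ there is a model in which all tunings stay a fixed distance below the optimum. The optimal tuning can lie arbitrarily far outside the range covered by published convergence guarantees.

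## 1 Introduction

Trade between countries is recorded product by product and year by year. The result is an array of networks on one node set, each noisy and each resembling its neighbours. Anyone who clusters such an array must decide how much to borrow from other years and from other products.

Liu et al. (2018) proposed to borrow through the projections onto the leading eigenspaces. Their method, PisCES, smooths these projections over time. Huang et al. (2026) added smoothing across layers and called the result MuDySC. They proved that its iteration converges globally when the temporal and layer-wise weights satisfy $2\alpha+\beta<1/(1+2\sqrt2)$, and locally under an eigengap condition. Kim and Baek (2026) obtained misclassification bounds for a PisCES step in autoregressive models. They take $\alpha<1/(2+4\sqrt2)$ and control the bias that smoothing introduces. For the different approach of averaging adjacency matrices over time, Pensky and Zhang (2019) and Keriven and Vaiter (2022) gave error bounds and bandwidths up to constants. Detectability in dynamic block models was studied by Ghasemian et al. (2016) and Dall'Amico et al. (2020).

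These works do not determine how much eigenspace smoothing gains, or whether another way of combining the eigenspaces would gain more. For Euclidean data, quadratic penalties give linear filters that are optimal under a matching prior (Kimeldorf and Wahba, 1970; see Silverman, 1984, for equivalent kernels). That argument does not apply to MuDySC. Its constraint is nonconvex, and the weight given to a neighbour depends on how well the current iterates already agree. Our contributions are as follows.

- First, we bound the accuracy of every rotation-equivariant procedure based on the eigenspaces by an explicit number $\mathcal O^*$.
- Second, we characterize the limiting accuracy of MuDySC for all $\alpha,\beta\ge0$, with no contraction assumption.
- Third, we show that an explicit pair $(\alpha^*,\beta^*)$ attains $\mathcal O^*$ when the between-layer correlation is zero or at least $\sin^2(\pi/8)\approx0.146$, and that this constant cannot be lowered. In particular, suitably tuned PisCES acts as the Kalman smoother of the eigenvectors.

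Section 2 gives the model, the tuning rule and the theorems. Section 3 evaluates the formulas in an example, and Section 4 concludes. The proofs are in Appendices A–C.

## 2 Eigenspace smoothing at constant signal-to-noise ratio

### 2.1 Method and model

Index the networks by $v=(m,t)$, with $1\le m\le M$ and $1\le t\le T$. Let $A_v$ be the $n\times n$ adjacency matrix and $D_v$ the degree matrix. Let $U_v$ be the projection onto the top $K$ eigenvectors of $D_v^{-1/2}A_vD_v^{-1/2}$. Starting from $\overline U^{\,0}_v=U_v$, the MuDySC iteration is

$$
\overline U^{\,l+1}_{m,t}=\Pi_K\Big(U_{m,t}+\alpha\sum_{|t'-t|=1}\overline U^{\,l}_{m,t'}+\frac{\beta}{M-1}\sum_{m'\ne m}\overline U^{\,l}_{m',t}\Big),\tag{1}
$$

where $\Pi_K$ returns the projection onto the top $K$ eigenvectors. PisCES is the case $\beta=0$.

Fix $K\ge2$, $p\in(0,1)$, $\theta>1$, and $\gamma,\eta\in[0,1)$ with $\gamma+\eta>0$. Labels are generated independently for each node.

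1. The node has a *home* label, uniform on $\{1,\dots,K\}$. A *fresh* label equals the home label with probability $\sqrt\eta$ and is otherwise uniform.
2. In each layer, independently, the node starts with a fresh label. At each later time it keeps its label with probability $\gamma$ and otherwise draws a fresh one.

For $\eta=0$ this is the transition rule simulated by Huang et al. (2026), with their $r=1-\gamma$. They couple the layers through a common initial state, whereas the home label keeps the coupling stationary. Given the labels, all edges are independent, and nodes $i\ne j$ are joined in network $v$ with probability

$$
p+\theta\sqrt{p(1-p)/n}\,\big(K\,\mathbf 1\{i,j\text{ have the same label in }v\}-1\big).
$$

Choose $\xi_1,\dots,\xi_K\in\mathbb R^{K-1}$ with $\xi_k^\top\xi_{k'}=K\mathbf 1\{k=k'\}-1$. Let $Z_v$ have $i$th row $\xi_k^\top/\sqrt n$ when node $i$ has label $k$ in $v$. We measure the accuracy of rank-$K$ projections $X=(X_v)$ by the *overlap*

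$$
\operatorname{ov}(X)=\frac1{MT(K-1)}\sum_v\mathbb E\operatorname{tr}(Z_v^\top X_vZ_v)\in[0,1].
$$

Put

$$
\rho=1-\theta^{-2},\qquad s=\rho\eta,\qquad R=\frac{\rho(1-\eta)}{1-\rho},\qquad \tau=\frac{1-\gamma}{1+\gamma}.
$$

As $n\to\infty$, $\rho$ is the overlap without smoothing, and $s$ is the correlation between aligned eigenvectors of different layers (Lemma A1).

An *eigenspace procedure* is a possibly randomized map from $(U_v)$ to rank-$K$ projections $(X_v)$ with the following property. For every orthogonal $O$, the output for $(OU_vO^\top)$ has the law of $(OX_vO^\top)$. With ties broken uniformly at random, the class contains (1) with any weights and any number of steps, as well as principal components of any weighted average of the $U_v$.

### 2.2 Tuning parameter selection

We first identify the target.

**Theorem 1 (Benchmark).** *For all $M,T$ and every sequence of eigenspace procedures,*

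$$
\limsup_{n\to\infty}\operatorname{ov}(X)\le\mathcal O^*:=1-\frac{1-\eta}{\sqrt{(R+\tau)(R+1/\tau)}}.
$$

Define $\lambda^*\in[0,1)$, $q^*$ and $c^*$ by

$$
\frac{1-\lambda^*}{1+\lambda^*}=\sqrt{\frac{R+\tau}{R+1/\tau}},\qquad q^*=\frac{\eta}{\mathcal O^*},\qquad c^*=q^*+(1-q^*)\frac{\lambda^*+\gamma}{1+\lambda^*\gamma}.
$$

The proposed tuning is

$$
\alpha^*=\frac{1-\rho}{1-\eta}\cdot\frac{\gamma}{(1-\gamma^2)\,c^*},\qquad \beta^*=\frac{1-\rho}{1-\eta}\cdot\frac{\tau}{q^*}.\tag{2}
$$

When $\eta=0$, the parameter $\beta$ has no asymptotic effect, and $\beta^*$ denotes any nonnegative number.

**Remark 1.** No cross-validation is needed to estimate (2). By Lemma A1, $\{(\operatorname{tr}U_vU_{v'}-1)_+/(K-1)\}^{1/2}$ converges to $s$ for different layers, and to $s+(\rho-s)\gamma^j$ at lag $j\ge1$ within a layer. If $\gamma,\eta>0$, the between-layer value and lags 1 and 2 give consistent estimates of $(\alpha^*,\beta^*)$. The limits below are unchanged when these are plugged in, because the proof of Lemma B1 only needs the tuning parameters to converge in probability.

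### 2.3 Convergence analysis

As in state-evolution analyses (Bayati and Montanari, 2011), the size of the problem grows before the number of iterations. Define

$$
\mathcal O_l(\alpha,\beta)=\lim_{M,T\to\infty}\ \lim_{n\to\infty}\operatorname{ov}(\overline U^{\,l}).
$$

For PisCES with $\eta=0$, one may keep $M=1$.

Let $\tilde\rho=R/(1+R)$. For $\lambda,q\in[0,1)$ put

$$
\kappa=1+\frac{2\tilde\rho\gamma\lambda}{1-\gamma\lambda},\qquad N=\frac{1+\lambda^2}{1-\lambda^2}\,\kappa+\frac{2\tilde\rho\gamma\lambda}{(1-\gamma\lambda)^2},\qquad \tilde c=\frac{1+\lambda^2-(1-\lambda^2)\kappa/N}{2\lambda},
$$

with $\tilde c=\tilde\rho\gamma$ at $\lambda=0$, and

$$
a=\sqrt{sq}+\kappa\sqrt{\frac{(1-s)(1-q)}{N}},\qquad b=a\sqrt{\frac{(1-s)N}{1-q}},\qquad c=q+(1-q)\tilde c.
$$

Consider the equations

$$
\alpha c=\frac{b\lambda}{1-\lambda^2},\qquad \beta q=b\,\frac{1-\lambda}{1+\lambda}-a\sqrt{\frac sq}.\tag{3}
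$$

If $s>0$ we require $q>0$. If $s=0$ we set $q=0$ and omit the second equation.

**Theorem 2 (Exact accuracy).** *Let $\alpha,\beta\ge0$.*

*(a) $\mathcal O_l(\alpha,\beta)$ exists for every $l$. Each of its limit points as $l\to\infty$ equals*

$$
\left(\sqrt{\eta q}+\frac{1+\gamma\lambda}{1-\gamma\lambda}\sqrt{\frac{(1-\eta)(1-q)\tilde\rho}{N}}\right)^2\tag{4}
$$

*for some solution $(\lambda,q)$ of (3).*

*(b) If $s=0$ or $s\ge\sin^2(\pi/8)$, then (3) has exactly one solution, so $\mathcal O_l(\alpha,\beta)$ converges.*

*Proof sketch of Theorem 2.* In the limit, (1) becomes a recursion for one function of the temporal frequency. A Lyapunov function makes the orbit asymptotically two-periodic, and positivity rules out proper two-cycles. Uniqueness follows by writing (3) as the fixed-point equation of a monotone sublinear map. Appendix B gives the details.

**Theorem 3 (Optimality and its threshold).**

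*(a) Suppose that $s=0$ or $s\ge\sin^2(\pi/8)$. Then $\lim_l\mathcal O_l(\alpha,\beta)=\mathcal O^*$ if and only if $(\alpha,\beta)=(\alpha^*,\beta^*)$.*

*(b) For every $s\in(0,\sin^2(\pi/8))$ there are model parameters with $\rho\eta=s$ such that*

$$
\sup_{\alpha,\beta\ge0}\ \limsup_{l\to\infty}\mathcal O_l(\alpha,\beta)<\mathcal O^*.
$$

**Remark 2.** The limiting eigenvector puts squared weight $q$ on the component common to all layers. It averages the remaining components over time with the kernel $\lambda^{|t-t'|}$. At $(\alpha^*,\beta^*)$ this is the Wiener filter. For $\eta=0$ it is the steady-state Kalman smoother of a first-order autoregression observed in white noise.

**Remark 3.** The failure in part (b) is caused by iterating. The Wiener filter is still a fixed point, but it repels the iteration. In the same model, a single step with $\alpha=0$ and $\beta=\beta^*q^*/s$ attains $\mathcal O^*$ (Appendix C).

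## 3 Numerical illustration

Table 1 evaluates (2)–(4) for $\rho=1/2$ and $\gamma=0.9$. The entries are values of the formulas, not simulation results.

**Table 1.** Limiting overlap of MuDySC.

| $\eta$ | $\alpha$ | $\beta$ | $\lambda$ | Overlap |
|---|---|---|---|---|
| 0 | 0 | any | 0 | 0.500 |
| 0 | 0.131 | any | 0.07 | 0.560 |
| 0 | 0.532 | any | 0.30 | 0.705 |
| 0 | $\alpha^*=2.43$ | any | 0.63 | $\mathcal O^*=0.782$ |
| 0 | 25.0 | any | 0.90 | 0.625 |
| 1/2 | $\alpha^*=4.77$ | $\beta^*=0.089$ | 0.71 | $\mathcal O^*=0.848$ |

The second row is the endpoint $1/(2+4\sqrt2)$ of the global convergence range of Liu et al. (2018) and Huang et al. (2026). It realizes about a fifth of the available gain. Since $c^*\le1$, formula (2) also shows that $\alpha^*\to\infty$ as $\gamma\to1$.

## 4 Conclusion

In this model, temporal smoothing of independent layers can always be tuned to use the eigenspaces optimally. Joint smoothing can be tuned in the same way once the correlation between layers reaches $\sin^2(\pi/8)$, and it can fail below that value. Tuning grids should therefore extend well beyond the contraction range.

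The results concern dense networks, subspace overlap, and the iteration (1) in the stated order of limits. We do not claim that its limit minimizes the penalized objective globally. Theorem 1 does not cover methods that use the full adjacency matrices or the discreteness of the labels.

## Appendix

Appendix A describes the joint geometry of the eigenspaces and proves Theorem 1. Appendices B and C prove Theorems 2 and 3. Limits of random quantities are in probability as $n\to\infty$. Matrix norms are operator norms unless marked otherwise.

## A Proof of Theorem 1

Let $e=(1,\dots,1)^\top/\sqrt n$ and

$$
\Gamma_{vv'}=\eta+(1-\eta)\gamma^{|t-t'|}\mathbf 1\{m=m'\},\qquad C=\rho\Gamma+(1-\rho)I.
$$

The law of large numbers gives $Z_v^\top Z_{v'}\to\Gamma_{vv'}I$ and $Z_v^\top e\to0$.

**Lemma A1.** *There are $Y_v\in\mathbb R^{n\times(K-1)}$ and $d_v\in\mathbb R^n$ such that*

$$
\|U_v-ee^\top-Y_vY_v^\top\|\to0,\qquad Y_v^\top Y_{v'}\to C_{vv'}I,\qquad Z_v^\top Y_{v'}\to\sqrt\rho\,\Gamma_{vv'}I.
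$$

*The vectors $e$ and $(d_v)$ are asymptotically orthonormal, and asymptotically orthogonal to all $Y_{v'}$ and $Z_{v'}$. With probability tending to one, the range of $U_v$ lies in the span of $e$, $d_v$ and the columns of $Y_v$.*

We represent these limits in the frequency domain. On $(-\pi,\pi]$ put $\chi(\omega)=\cos\omega$ and

$$
k_\lambda=\sum_{j\in\mathbb Z}\lambda^{|j|}\exp(ij\omega)=\frac{1-\lambda^2}{1-2\lambda\chi+\lambda^2},\qquad d\tilde\nu=\frac{1+Rk_\gamma}{1+R}\frac{d\omega}{2\pi},\qquad \nu=s\delta_0+(1-s)\tilde\nu.
$$

Let $\mathcal H$ be the real Hilbert space of $f\in L^2(\nu)$ with $f(-\omega)=\overline{f(\omega)}$. Write $\mathbf 1_0$ for the indicator of $\{0\}$. Set $h=\mathbf 1_0/\sqrt s$, or $h=0$ if $s=0$.

Take $M$ copies of $\mathcal H$ that share $h$ and are otherwise orthogonal, with embeddings $\iota_m$. The vectors $u_{m,t}=\iota_m\exp(it\omega)$ have Gram matrix $C$. Define

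$$
\zeta(0)=\rho^{-1/2},\qquad \zeta=\rho^{-1/2}\frac{R}{R+1/k_\gamma}\quad(\omega\ne0),\qquad \zeta_{m,t}=\iota_m(\zeta\exp(it\omega)).
$$

Off the atom, $\zeta\,d\nu=\sqrt\rho(1-\eta)k_\gamma\,d\omega/2\pi$. Hence $\langle\zeta_v,u_{v'}\rangle=\sqrt\rho\,\Gamma_{vv'}$. Since $1/k_\gamma$ is affine in $\chi$ with endpoint values $\tau$ and $1/\tau$,

$$
\|\zeta\|^2=\eta+(1-\eta)\Big(1-\int\frac{d\omega/2\pi}{R+1/k_\gamma}\Big)=\mathcal O^*.\tag{A1}
$$

*Proof of Theorem 1.* Let $P$ project onto the sum of the ranges of the $U_v$. Given the data and labels, the law of $X_v$ is invariant under orthogonal maps that fix this space pointwise. Therefore

$$
\mathbb E\|X_v(I-P)Z_v\|_F^2\le \frac{K(K-1)}{n-MTK},
$$

and $\|X_vZ_v\|_F\le\|PZ_v\|_F+o_P(1)$.

The family of all $e,d_{v'},Y_{v'}$ has an invertible limiting Gram matrix, and its span contains the range of $P$. By Lemma A1, $\|PZ_v\|_F^2/(K-1)$ is thus at most the squared norm of the projection of $\zeta_v$ on $\operatorname{span}(u_{v'})$, up to $o_P(1)$. By (A1) this is at most $\mathcal O^*$. Since $\|Z_v\|_F^2=K-1$, bounded convergence finishes the proof. ∎

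### A.1 Proof of Lemma A1

Condition on the labels, fix $v$ and drop it from the notation. Put $\sigma=\sqrt{np(1-p)}$.

Couple $A$ monotonically with an Erdős–Rényi graph $A^0$ of edge probability $p$. The centred entries of $A-A^0$ have second and fourth moments $O(n^{-1/2})$. By Lemma A3, applied to the upper triangle, the centred difference has norm $O_P(n^{3/8})$. Thus

$$
A=np\,ee^\top+\sigma(B+o_P(1)),\qquad B=W+\theta ZZ^\top,\qquad W=(A^0-\mathbb EA^0)/\sigma.
$$

Let $P_0$ project onto the top $K-1$ eigenvectors of $B$. Lemma A2 and the Woodbury identity give

$$
Z^\top(B-z)^{-1}Z\to\frac{m_{sc}(z)}{1+\theta m_{sc}(z)}I,\qquad e^\top(B-z)^{-1}e\to m_{sc}(z).
$$

The first limit is the Stieltjes transform of a measure with an atom of mass $\rho$ at $\theta+1/\theta$. The second measure has no mass there. Hence $Z^\top P_0Z\to\rho I$ and $P_0e\to0$.

The top eigenvector of $D^{-1/2}AD^{-1/2}$ is proportional to $D^{1/2}e$, with eigenvalue 1. Subtracting its projection leaves

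$$
D^{-1/2}\Big(A-\frac{Aee^\top A}{e^\top Ae}\Big)D^{-1/2}=\frac{\sigma}{np}\big(HBH+o_P(1)\big),\qquad H=I-ee^\top.
$$

Here we used $\|D/(np)-I\|\to0$, which follows from Hoeffding's inequality. Because $P_0e\to0$,

$$
HBH=(\theta+1/\theta)P_0+H(I-P_0)BH+o_P(1).
$$

The middle term has norm at most $2+o_P(1)$ and asymptotically annihilates $P_0$. So the projection $P_1$ onto eigenvectors $2,\dots,K$ of $D^{-1/2}AD^{-1/2}$ satisfies $\|P_1-P_0\|\to0$.

Set $Y=P_1Z/\sqrt\rho$, with $Y=0$ if $P_1$ is not uniquely defined. Then $Y^\top Y\to I$, $Z^\top Y\to\sqrt\rho I$, $e^\top Y\to0$ and $\|U-ee^\top-YY^\top\|\to0$.

Next set $d=2\sqrt{np/(1-p)}\,\{(D/np)^{1/2}-I\}e$, which gives the assertion about the range. Expanding the square root shows that $d=Be+o_P(1)=We+o_P(1)$. By Lemma A2, $\|d\|\to1$, $e^\top d\to0$ and $Z^\top d\to0$. Also $P_0Be=(\theta+1/\theta)P_0e+o_P(1)$, so $Y^\top d\to0$.

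It remains to compare different networks. Let $y$ be $d_v$ or a column of $Y_v-\sqrt\rho Z_v$. We have shown that its projection on the vectors constant on the communities of $v$ tends to zero. Let $y^\circ$ be the remainder. Given the labels and the other networks, the law of $y^\circ$ is invariant under permutations within these communities. For a uniform such permutation $\pi$ and a fixed vector $x$,

$$
\mathbb E_\pi(x^\top\pi y^\circ)^2\le\frac{\|x\|^2\|y^\circ\|^2}{n_{\min}-1},
$$

where $n_{\min}$ is the smallest community size. Taking for $x$ the columns of $Z_{v'}$, $Y_{v'}$ and $d_{v'}$ with $v'\ne v$ gives the remaining limits. ∎

### A.2 Auxiliary lemmas

**Lemma A2 (Knowles and Yin, 2013, Theorems 2.2 and 2.7).** *Let $W$ be symmetric, with independent centred entries of size $O(n^{-1/2})$ on and above the diagonal, and off-diagonal variance $1/n$. Let $m_{sc}$ be the Stieltjes transform of the semicircle law. Then $\|W\|\to2$, and*

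$$
x^\top(W-z)^{-1}x'-m_{sc}(z)\,x^\top x'\to0
$$

*for $\operatorname{Im}z>0$ and bounded deterministic $x,x'$. If $Z$ is deterministic with $Z^\top Z\to I_{K-1}$ and $\theta>1$, the $K-1$ largest eigenvalues of $W+\theta ZZ^\top$ tend to $\theta+1/\theta$. The others have modulus at most $2+o_P(1)$.*

**Lemma A3 (Latała, 2005).** *For a matrix $X$ with independent centred entries, $\mathbb E\|X\|$ is at most a universal constant times*

$$
\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}.
$$

## B Proof of Theorem 2

Write $[f]$ for the rank-one operator $\langle f,\cdot\rangle f$. Let $\mathcal C$ be the cone of finite nonnegative combinations of $h$ and $\chi^j$, $j\ge0$. It is closed under products. Its nonzero elements have positive integrals, because all Fourier coefficients of $\nu$ are positive.

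Set $f_0=1$, and let $f_{l+1}\in\mathcal C$ be the unit top eigenvector of

$$
S_l=[1]+2\alpha[\chi f_l]+\beta\langle h,f_l\rangle^2[h].\tag{B1}
$$

It is well defined by the Perron–Frobenius theorem, applied to the Gram matrix of the nonzero terms.

Call a unit vector $f$ *stationary* if

$$
f=\frac{a}{\mu-w},\qquad w=2\alpha c\chi+\beta q\mathbf 1_0,\qquad \mu>w(0),\tag{B2}
$$

where $a=\langle f,1\rangle>0$, $c=\langle f,\chi f\rangle\ge0$ and $q=\langle f,h\rangle^2$.

**Lemma B1.** $\mathcal O_l(\alpha,\beta)=\langle f_l,\zeta\rangle^2$.

**Lemma B2.** *Every subsequence of $(f_l)$ has a further subsequence that converges in $\mathcal H$ to a stationary vector.*

**Lemma B3.** *If $s=0$ or $s\ge\sin^2(\pi/8)$, there is at most one stationary vector.*

*Proof of Theorem 2.* The $j$th Fourier coefficient of $k_\lambda^2$ is $\lambda^{|j|}\{|j|+(1+\lambda^2)/(1-\lambda^2)\}$. Together with $(1-2\lambda\chi+\lambda^2)k_\lambda^2=(1-\lambda^2)k_\lambda$, this gives

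$$
\kappa=\int k_\lambda\,d\tilde\nu,\qquad N=\int k_\lambda^2\,d\tilde\nu,\qquad N\tilde c=\int\chi k_\lambda^2\,d\tilde\nu\ge0.
$$

Off the atom, a stationary vector is proportional to $k_\lambda$, where $\lambda/(1+\lambda^2)=\alpha c/\mu$. So it has the form

$$
f=\sqrt q\,h+\sqrt{\frac{1-q}{(1-s)N}}\,(1-\mathbf 1_0)k_\lambda.\tag{B3}
$$

For any vector of this form, $a$ and $c$ are the quantities of Section 2.3, and $\langle f,\zeta\rangle^2$ is (4). Moreover, $a/f$ equals $b(1-2\lambda\chi+\lambda^2)/(1-\lambda^2)$ off the atom and $a\sqrt{s/q}$ on it. Comparing with $\mu-w$ shows that (B3) is stationary exactly when (3) holds. The theorem now follows from Lemmas B1–B3. ∎

### B.1 Proof of Lemma B1

Fix $M$ and $T$. Put $x_v^0=u_v$, and let $x_{m,t}^{l+1}$ be the unit top eigenvector of

$$
S=[u_{m,t}]+\alpha\sum_{|t'-t|=1}[x^l_{m,t'}]+\frac\beta{M-1}\sum_{m'\ne m}[x^l_{m',t}].
$$

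If $s>0$, induction and Perron–Frobenius show that the top eigenvalue is simple and that the eigenvector is a nonnegative combination of the $u_v$. If $s=0$ and $M>\beta+1$, the same holds within layer $m$. Indeed, the last sum then acts on the orthogonal complement of that layer and has norm less than 1.

Define $\Phi:\mathbb R\oplus(\operatorname{span}(u_v)\otimes\mathbb R^{K-1})\to\mathbb R^n$ by $1\mapsto e$ and $u_v\otimes y\mapsto Y_vy$. By Lemma A1, $\Phi$ is asymptotically an isometry. We claim that

$$
\overline U^{\,l}_v=\Phi\big(1\oplus[x^l_v]\otimes I\big)\Phi^\top+o_P(1).
$$

For $l=0$ this is Lemma A1. If it holds for $l$, the argument of $\Pi_K$ in (1) is $\Phi(\operatorname{tr}S\oplus S\otimes I)\Phi^\top+o_P(1)$. Its $K$th eigengap tends to the positive gap below the top eigenvalue of $S$. Continuity of spectral projections gives the claim for $l+1$. Consequently,

$$
\operatorname{ov}(\overline U^{\,l})\to\frac1{MT}\sum_v\langle x_v^l,\zeta_v\rangle^2.
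$$

For $l<t\le T-l$ the summand does not depend on $m$, $t$ or $T$. We show by induction on $l$ that, for these $t$,

$$
x^l_{m,t}=\iota_m(f_l\exp(it\omega))+o(1)\qquad(M\to\infty).
$$

Apart from $h$, different layers are orthogonal. So the average of $[x^l_{m',t}]$ over $m'\ne m$ tends to $\langle h,f_l\rangle^2[h]$ in norm. After a time shift, the limit of $S$ is

$$
[1]+\alpha[f_l\exp(i\omega)]+\alpha[f_l\exp(-i\omega)]+\beta\langle h,f_l\rangle^2[h].
$$

By Perron–Frobenius, its top eigenvalue is simple, with an eigenvector that is a positive combination of the vectors present. By symmetry this eigenvector is even. On even functions the operator equals $S_l$, which completes the induction. The boundary times contribute at most $2l/T$ to the overlap. ∎

### B.2 Proof of Lemma B2

The eigenvector equation reads

$$
\mu_lf_l=a_l+w_lf_{l-1},\qquad w_l=2\alpha c_l\chi+\beta q_l\mathbf 1_0,\tag{B4}
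$$

where $a_l=\langle f_l,1\rangle$, $c_l=\langle f_l,\chi f_{l-1}\rangle$, $q_l=\langle f_l,h\rangle\langle f_{l-1},h\rangle$, and

$$
\mu_l=a_l^2+2\alpha c_l^2+\beta q_l^2\in[1,1+2\alpha+\beta].
$$

Iterate (B4), integrate, and discard a remainder in $\mathcal C$. For $L<l$ this gives

$$
a_l\ge\sum_{j=0}^{L}\frac{a_{l-j}}{\mu_{l-j}}\int\prod_{i=0}^{j-1}\frac{w_{l-i}}{\mu_{l-i}}\,d\nu.\tag{B5}
$$

Since the density of $\tilde\nu$ is bounded below, we also have

$$
\sum_j\int\chi^{2j}\,d\nu=\int\frac{d\nu}{1-\chi^2}=\infty.\tag{B6}
$$

*Step 1: $a_l$ and $\langle1,\chi f_l\rangle$ are bounded away from zero.* Elements of $\mathcal C$ attain their maximum modulus at 0, so $f_l(0)\ge1$. If $s>0$, both quantities are therefore at least $s$, and $\langle h,f_l\rangle\ge\sqrt s$.

Let $s=0$. Each Fourier coefficient of $\nu$ is at least $\rho\gamma$ times either neighbour, so $\langle1,\chi f_l\rangle\ge\rho\gamma a_l$. Since $c_l\le1$ and $\mu_l\ge1$,

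$$
\pi_l:=2\alpha c_l/\mu_l\ge1-a_l^2,\qquad a_l\ge\pi_l\,\rho\gamma\,a_{l-1}.
$$

Suppose that $\inf a_l=0$, and let $l\to\infty$ along indices with $a_l=\min_{k\le l}a_k$. For each fixed $j$, the last display gives $a_{l-j}\to0$ and $\liminf\pi_{l-j}\ge1$. Dividing (B5) by $a_l$ yields $1+2\alpha+\beta\ge\sum_{j\le L}\int\chi^jd\nu$ for every $L$. This contradicts (B6).

*Step 2: $\|f_{l+1}-f_{l-1}\|\to0$.* By Step 1, the Gram matrices of the nonzero terms in (B1) lie in a compact set of irreducible nonnegative matrices. So the top eigengap of $S_l$ is at least some $\varepsilon>0$. The function

$$
\Psi(f,g)=\langle f,1\rangle^2+\langle g,1\rangle^2+2\alpha\langle f,\chi g\rangle^2+\beta\langle f,h\rangle^2\langle g,h\rangle^2
$$

is symmetric and bounded on unit vectors. Since $\langle f_{l+1},f_{l-1}\rangle\ge0$,

$$
\Psi(f_{l+1},f_l)-\Psi(f_l,f_{l-1})=\langle f_{l+1},S_lf_{l+1}\rangle-\langle f_{l-1},S_lf_{l-1}\rangle\ge\tfrac\varepsilon2\|f_{l+1}-f_{l-1}\|^2.
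$$

Summing over $l$ proves the claim.

*Step 3: compactness.* Pass to a subsequence on which $(a_l,a_{l-1},c_l,q_l)\to(a,a',c,q)$. By Step 2, for each fixed $j$ we have $w_{l-j}\to w=2\alpha c\chi+\beta q\mathbf 1_0$. Also $(a_{l-j},\mu_{l-j})$ tends to $(a,\mu)$ for even $j$ and to $(a',\mu')$ for odd $j$, where $\mu-\mu'=a^2-a'^2$.

The even terms of (B5) give $\sum_j\int(w^2/\mu\mu')^jd\nu\le\mu$. This forces $w(0)^2<\mu\mu'$, by the atom if $s>0$ and by (B6) if $s=0$. Since $|w|\le w(0)$, two applications of (B4) and Step 2 yield

$$
f_l\to\frac{a\mu'+a'w}{\mu\mu'-w^2},\qquad f_{l-1}\to\frac{a'\mu+aw}{\mu\mu'-w^2}.
$$

*Step 4: the two limits coincide.* Let $I_k=\int w^k(\mu\mu'-w^2)^{-1}d\nu$. Expanding in powers of $w$ shows that $I_0>0$ and $I_1\ge0$. Integrating the two limits gives

$$
1=\mu'I_0+\frac{a'}{a}I_1=\mu I_0+\frac a{a'}I_1.
$$

Hence $(a^2-a'^2)\{I_0+I_1/(aa')\}=0$, so $a=a'$ and $\mu=\mu'$. Both limits equal $f=a/(\mu-w)$. It follows that $c=\langle f,\chi f\rangle$ and $q=\langle f,h\rangle^2$, so $f$ is stationary. ∎

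### B.3 Proof of Lemma B3

*Step 1: the temporal equation.* Put $G(\lambda)=\lambda\kappa/(1-\lambda^2)$. We show that on $(0,1)$,

$$
\tilde c\ \text{ is nondecreasing and }\ \tilde c/G\ \text{ is strictly decreasing.}\tag{B7}
$$

The first claim holds because $k_{\lambda'}/k_\lambda$ increases with $\chi$ when $\lambda'>\lambda$.

For the second, write $\lambda=\exp(-r)$. Let $j_1$ and $j_2$ be the mean and variance of $|j|$ under the probability weights $\kappa^{-1}\lambda^{|j|}\int\cos(j\omega)\,d\tilde\nu$, $j\in\mathbb Z$. For $j\ne0$ these weights are proportional to $(\gamma\lambda)^{|j|}$, so

$$
j_2\le j_1\frac{1+\gamma\lambda}{1-\gamma\lambda}\le2j_1\coth r.
$$

Let $\Lambda=-\partial_r\log G=\coth r+j_1=N/\kappa$. Then $\tilde c=\cosh r-(\sinh r)/\Lambda$ and $\partial_r\Lambda=1-\coth^2r-j_2$. Therefore

$$
G\,\partial_r(\tilde c/G)=\frac{\sinh r}{\Lambda^2}\Big\{\Lambda(\Lambda^2-1)\coth r+1-\coth^2r-j_2\Big\}.
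$$

Since $\Lambda\ge\coth r>1$, the braces exceed $\Lambda^2-\coth^2r-j_2\ge2j_1\coth r-j_2\ge0$. This proves (B7).

If $s=0$, (3) reads $\alpha\tilde c=G$. By (B7) and $\tilde c(0)=\rho\gamma>0$, it has at most one solution. From now on let $s\ge\sin^2(\pi/8)$.

*Step 2: a monotone map.* For $J=(J_1,J_2)\in[0,\infty)^2$ put $w=2J_1\chi+J_2\mathbf 1_0$ and $g=1/(\mu-w)$. Here $\mu>w(0)$ is the unique number with $\int g\,d\nu=1$, and it depends smoothly on $J$. Let $\mathsf E$ denote expectation under the probability measure proportional to $g^2d\nu$. Put $c(J)=\mathsf E\chi$ and $q(J)=\mathsf E\mathbf 1_0$, both positive. By (B2), every stationary vector equals $g/\|g\|$ for a solution of

$$
J=(\alpha c(J),\ \beta q(J)).\tag{B8}
$$

If $w$ varies at rate $\dot w$, then $\dot\mu=\mathsf E\dot w$. For a fixed function $\varphi$, the derivative of $\mathsf E\varphi$ is then

$$
2\,\mathsf E\big[(\varphi-\mathsf E\varphi)(\dot w-\mathsf E\dot w)g\big].\tag{B9}
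$$

Thus $\partial c/\partial J_1$ and $\partial q/\partial J_2$ are nonnegative. The two cross derivatives are positive multiples of

$$
\mathsf E[(\chi-c)(\mathbf 1_0-q)g]=q\big\{(1-c)g(0)-\mathsf E[(\chi-c)g]\big\}.
$$

This is nonnegative because $\chi\le1$ and $0<g\le g(0)$. So $c$ and $q$ are nondecreasing in both coordinates.

*Step 3: $q(xJ)<xq(J)$ for $x>1$.* Let $V=g(0)/g\ge1$, $\bar V=\mathsf E[V\mid\omega\ne0]$ and $y=\sqrt{q/(1-q)}$. Apply (B9) with $\dot w=w$, and then Jensen's inequality. Along the ray $xJ$,

$$
\frac{d\log q}{d\log x}=2\,\mathsf EV\,(1-\mathsf EV^{-1})\le\frac{2(y^2+\bar V)(1-1/\bar V)}{(1+y^2)^2}.
$$

Because $V^2g^2$ is constant,

$$
\frac{1-s}{s}=\frac{\mathsf E[V^2\mid\omega\ne0]}{y^2}\ge\frac{\bar V^2}{y^2}.
$$

Hence $\bar V\le y\cot(\pi/8)=(1+\sqrt2)y$. The bound on the derivative increases with $\bar V\ge1$, so

$$
\frac{d\log q}{d\log x}\le\frac{2(y^2+2y-1)}{(1+y^2)^2}=1-\frac{(y-1)^2(y^2+2y+3)}{(1+y^2)^2}\le1.
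$$

The derivative cannot equal 1 on an interval, since $q$ would then be constantly $1/2$. Integration proves the claim.

*Step 4: $c(xJ)<xc(J)$ for $x>1$ and $J_1>0$.* Define $\lambda(J)\in(0,1)$ by $\lambda/(1+\lambda^2)=J_1/\mu$. Then $c=q+(1-q)\tilde c(\lambda)$, and the condition $\int g\,d\nu=1$ becomes

$$
(1-s)G(\lambda)=J_1\{1-sg(0)\}.
$$

Along a ray $g(0)$ is nondecreasing, because $w(0)\ge\mathsf Ew$. So $G(\lambda(xJ))\le xG(\lambda(J))$. By (B7), $\tilde c(\lambda(xJ))\le x\tilde c(\lambda(J))$, whether $\lambda$ has increased or decreased. Together with $q(J)\le q(xJ)<xq(J)$, this gives the claim.

*Step 5: uniqueness.* We use the classical argument for monotone sublinear maps (Krasnosel'skii, 1964). Two solutions $J\ne J'$ of (B8) have the same nonzero coordinates. After exchanging them if necessary, the largest ratio $x=J'_i/J_i$ over these coordinates exceeds 1. Then $J'\le xJ$, and Steps 2–4 give $J'_i<xJ_i$ in every nonzero coordinate. This contradicts the choice of $x$. ∎

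## C Proof of Theorem 3

*Part (a).* Stationary vectors and $\zeta$ are positive functions. By (A1), a stationary $f$ therefore satisfies $\langle f,\zeta\rangle^2=\mathcal O^*$ if and only if $f=f^*:=\zeta/\|\zeta\|$. By Lemmas B1–B3, it suffices to show that $f^*$ is stationary exactly at $(\alpha^*,\beta^*)$.

We have $\langle f^*,h\rangle^2=\eta/\mathcal O^*=q^*$. Off the atom, $\zeta$ is proportional to $k_{\lambda^*}$, and $\zeta^2d\nu$ is proportional to $k_{\lambda^*}k_\gamma\,d\omega$. The latter is the spectral measure of a second-order autoregression with lag-one correlation $(\lambda^*+\gamma)/(1+\lambda^*\gamma)$. Hence $\langle f^*,\chi f^*\rangle=c^*$. Finally, $\langle\zeta,1\rangle=\sqrt\rho$ gives

$$
\frac{\langle f^*,1\rangle}{f^*}=\frac{\sqrt\rho}{\zeta}=\rho+\frac{1-\rho}{1-\eta}\Big\{\frac{2\gamma(1-\chi)}{1-\gamma^2}+\tau(1-\mathbf 1_0)\Big\}.
$$

This equals $\mu-2\alpha c^*\chi-\beta q^*\mathbf 1_0$, $\nu$-almost everywhere for some $\mu$, if and only if $(\alpha,\beta)$ is given by (2). In that case $\mu>w(0)$. When $s=0$ the point 0 is $\nu$-null, so $\beta$ is unconstrained.

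*Part (b).* Given $s\in(0,\sin^2(\pi/8))$, take

$$
\gamma=0,\qquad \rho=s+\sqrt{s(1-s)},\qquad \eta=\frac{\sqrt s}{\sqrt s+\sqrt{1-s}}.
$$

Then $\rho,\eta\in(0,1)$ and $\rho\eta=s$. Substitution gives $\lambda^*=0$, $q^*=1/2$, $\alpha^*=0$ and $\beta^*=2(1-2s)$.

Put $\Delta(f)=2\langle f,h\rangle^2-1$, so that $\Delta(f^*)=0$ and $\Delta(f_0)=2s-1<0$. Diagonalizing a $2\times2$ matrix shows that the top eigenvector $f$ of $[1]+J[h]$ satisfies

$$
\frac{\Delta(f)}{\sqrt{1-\Delta(f)^2}}=\frac{J-(1-2s)}{2\sqrt{s(1-s)}}.
$$

In particular, $J=\beta^*q^*$ gives $f^*$, which proves the last statement of Remark 3. At $(\alpha,\beta)=(0,\beta^*)$ the recursion (B1) becomes

$$
\Delta(f_{l+1})=\frac{F\Delta(f_l)}{\sqrt{1+F^2\Delta(f_l)^2}},\qquad F=\frac{1-2s}{2\sqrt{s(1-s)}}.
$$

Here $F>1$, precisely because $s<\sin^2(\pi/8)$. For small $\varepsilon\in(0,1-2s)$, one step therefore maps $\{\Delta\le-\varepsilon\}$ into $\{\Delta\le-\varepsilon'\}$ for some $\varepsilon'>\varepsilon$.

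The top eigengap of $[1]+J[h]$ is bounded below on $0\le J\le\beta^*$. Changing the tuning to $(\alpha,\beta)$ perturbs the operator (B1) by at most $2\alpha+|\beta-\beta^*|$. So $\{\Delta\le-\varepsilon\}$ remains invariant for all $(\alpha,\beta)$ near $(0,\beta^*)$. For such tunings, every limit point of $(f_l)$ has $q\le(1-\varepsilon)/2$.

By (A1), the supremum in the theorem is at most $\mathcal O^*$. Suppose that it equals $\mathcal O^*$. By Lemmas B1 and B2, there are tunings $(\alpha_k,\beta_k)$ with limit points of the form (B3), having parameters $(\lambda_k,q_k)$, whose overlaps tend to $\mathcal O^*$. In the present model, (4) equals

$$
\frac{\mathcal O^*}2\left(\sqrt{q}+\sqrt{(1-q)\frac{1-\lambda^2}{1+\lambda^2}}\right)^2.
$$

Hence $\lambda_k\to0$ and $q_k\to1/2$. Equations (3) then give $(\alpha_k,\beta_k)\to(0,\beta^*)$. Thus $q_k\le(1-\varepsilon)/2$ for large $k$, a contradiction. ∎
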